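# THE SOLUTION SELECTED BY THE STABILIZER $-\|v-w\|^2$ IN UNSTABLE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which solution is selected when an equilibrium problem is regularized with the stabilizer $-\|v-w\|^2$. The feasible set is convex and compact, and the function is continuous, skew-symmetric and convex in its second variable. We treat a general stabilization method and a specific iterative method. For the first, let the parameters be matched to the data error and the tolerance be nearly the least possible. Under a structural condition, satisfied by convex programs, convex-concave saddle problems and monotone variational inequalities, the method converges to the mean of a mixed solution of maximal variance. For convex programs this is the Chebyshev center of the solution set. Without the structural condition, convergence can fail for a $C^\infty$ function, but it is restored by admitting mixed strategies. The iterative method converges to the same point under an additional concavity assumption, when the feasible set is known exactly.

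**Key words.** Equilibrium programming; ill-posed problem; stabilization method; selection of a solution; Chebyshev center; regularized prediction method

## 1. Introduction

Convex programs, saddle problems, variational inequalities and many games can be studied together within equilibrium programming. Given a set $\mathbf W\subset\mathbb R^n$ and a function $\Phi(v,w)$, one looks for $v_*\in\mathbf W$ such that

$$\Phi(v_*,v_*)\le\Phi(v_*,w)\quad\forall w\in\mathbf W.\tag{1.1}$$

We write $\mathbf W_*$ for the set of solutions. As usual, $\Phi$ is assumed to be **skew-symmetric**:

$$\Phi(w,w)-\Phi(w,v)-\Phi(v,w)+\Phi(v,v)\ge0.\tag{1.2}$$

Small errors in the data can move or destroy the solutions. Tikhonov's remedy is to add a small multiple of a stabilizer $\Omega(v,w)$. Antipin, Vasil'ev and Shpirko [2, 3] developed this approach for (1.1). The standard choice $\Omega=\langle v,w\rangle$ leads to the **normal solution**, the point of $\mathbf W_*$ of least norm. More generally, the viscosity principle [4, 5] describes the limit as an equilibrium point of $\Omega$ on $\mathbf W_*$.

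Xu [1] proposed the stabilizer $\Omega=-\|v-w\|^2$, which is also strongly skew-symmetric. Theorem 2.8 of [1] states that approximate equilibria of the Tikhonov function approach the set $\mathbf W_*$. Theorems 3.2 and 3.4 there name the normal solution as the limit, but assume that the Tikhonov function is convex in $w$. Then $\Phi(v,\cdot)$ is strongly convex on $\mathbf W$, and (1.2) leaves only one solution. So the following question remains: *if there are many solutions, does this stabilizer select one, and which?*

The usual principle gives no answer, since $-\|v-w\|^2$ has no equilibrium on a set with two or more points. Its gradient in $w$ also vanishes on the diagonal. Nevertheless a selection takes place. Let $\Phi\equiv0$ and $\mathbf W=[1,3]$. A point $v$ is an $\varepsilon$-equilibrium of $\Phi-\alpha\|v-w\|^2$ exactly when

$$\alpha\max\{(v-1)^2,(v-3)^2\}\le\varepsilon.$$

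There is no such point for $\varepsilon<\alpha$. For $\varepsilon=\alpha$ the only one is $v=2$, whereas the normal solution is $1$.

With the opposite sign, the same quadratic term gives Fukushima's gap function [6]. Bigi and Passacantando [7] study when such auxiliary problems are equivalent to the original one. In linear estimation, Chebyshev centers of sets consistent with the data have been related to ordinary Tikhonov regularization with a special parameter [8, 9]. The closest geometric work is that of Lim and McCann [10], who maximize variance over measures on a compact set by convex duality and relate the maximizers to enclosing spheres. We use their result and their point of view. To our knowledge, the limit for the stabilizer of [1] has not been identified before.

The goal of this paper is to identify it. We call it the *center* of the problem. Theorem 2.7 gives convergence to the center, and the exact asymptotics of the least tolerance, under condition (S) below. Theorems 2.9 and 2.10 describe what happens without (S). Section 2.3 computes the center for the standard classes of problems. In particular, it equals the normal solution for all continuous monotone variational inequalities on $\mathbf W$ if and only if the extreme points of $\mathbf W$ have equal norms. Section 3 gives an iterative method when $\Phi(v,w)-\Phi(v,v)$ is concave in $v$ and $\mathbf W$ is known exactly. Like the stabilization method of [1], our methods involve global minimization of a nonconvex function of $w$, and we make no claim about its cost.

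| Notation | Description |
|---|---|
| $f(v,w)$ | $\Phi(v,w)-\Phi(v,v)$ |
| $\mathcal P(X)$ | Borel probability measures on $X$, with the weak topology |
| $b(\mu)$, $\operatorname{Var}\mu$ | $\int w\,d\mu$ and $\int\lVert w-b(\mu)\rVert^2d\mu$ |
| $f(v,\mu)$, $P(\mu)$, etc. | integrals with respect to $\mu$ in the indicated variable |
| $\rho$, $\Pr$ | distance to a set and projection onto it |

*Table 1. Notation.*

## 2. A stabilization method with the least tolerance

### 2.1. Preliminary constructions

The following **standing assumptions** hold throughout.

- The set $\mathbf W_0\subset\mathbb R^n$ is convex and compact, with diameter $D$.
- The penalty $P\ge0$ is continuous and convex on $\mathbf W_0$, and $\mathbf W=\{w\in\mathbf W_0:P(w)=0\}\ne\varnothing$.
- The function $\Phi$ is continuous, convex in $w$ and skew-symmetric on $\mathbf W_0\times\mathbf W_0$.

Under these assumptions $\mathbf W_*\ne\varnothing$ by Ky Fan's inequality [11]. Minty's lemma (see [12]) states that

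$$\mathbf W_*=\{v\in\mathbf W:\ f(u,v)\le0\ \ \forall u\in\mathbf W\}.\tag{2.1}$$

We shall often use the identity

$$\int\|v-w\|^2d\mu(w)=\operatorname{Var}\mu+\|v-b(\mu)\|^2.\tag{2.2}$$

**Definition 2.1.** A measure $\mu\in\mathcal P(\mathbf W)$ is a **mixed solution** if $f(u,\mu)\le0$ for all $u\in\mathbf W$. The set of mixed solutions is denoted by $\mathcal M$.

**Proposition 2.2.** *The maximum $\sigma^2=\max_{\mu\in\mathcal M}\operatorname{Var}\mu$ is attained. All maximizers have the same mean $v_c$, and $v_c\in\mathbf W_*$.*

*Proof.* The set $\mathcal M$ is convex and compact, and contains $\mathcal P(\mathbf W_*)$ by (2.1). The variance is continuous, so the maximum is attained. The identity

$$\operatorname{Var}\tfrac{\mu+\mu'}2=\tfrac12(\operatorname{Var}\mu+\operatorname{Var}\mu')+\tfrac14\|b(\mu)-b(\mu')\|^2$$

shows that maximizers have equal means. For $\mu\in\mathcal M$, Jensen's inequality gives $f(u,b(\mu))\le f(u,\mu)\le0$ on $\mathbf W$. Hence $b(\mu)\in\mathbf W_*$. ∎

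We call $v_c$ the **center** of the problem and fix a maximizer $\mu_*$. For $\alpha,A>0$ consider the Tikhonov function

$$T(v,w)=\Phi(v,w)+AP(w)-\alpha\|v-w\|^2$$

and put

$$K(v,w)=T(v,v)-T(v,w)=\alpha\|v-w\|^2-f(v,w)+AP(v)-AP(w).$$

The **residuals** of a point $v\in\mathbf W_0$ and of a measure $\nu\in\mathcal P(\mathbf W_0)$ are

$$G(v)=\max_{w\in\mathbf W_0}K(v,w),\qquad G(\nu)=\max_{w\in\mathbf W_0}K(\nu,w).$$

The effect of the penalty is measured by

$$\theta(A)=\max_{v\in\mathbf W_0}\,[f(v,\mu_*)-AP(v)].$$

**Proposition 2.3.** *We have $\theta(A)\ge0$ and $\theta(A)\to0$ as $A\to\infty$. If $\mathbf W=\mathbf W_0$, then $\theta\equiv0$. For every $\nu\in\mathcal P(\mathbf W_0)$, and in particular for point masses,*

$$G(\nu)\ge\alpha\sigma^2+\alpha\int\|v-v_c\|^2d\nu(v)-\theta(A).\tag{2.3}$$

*Proof.* Taking $v=v_c$ gives $\theta(A)\ge0$. Hence a maximizer $v_A$ satisfies $AP(v_A)\le\max|f|$. As $A\to\infty$, its cluster points lie in $\mathbf W$, where $f(\cdot,\mu_*)\le0$. This proves the assertions about $\theta$.

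By (2.2) and $P(\mu_*)=0$,

$$K(v,\mu_*)\ge\alpha\sigma^2+\alpha\|v-v_c\|^2-\theta(A).$$

Integrate this inequality and use $G(\nu)\ge K(\nu,\mu_*)$. ∎

The main task is to show that the level $\alpha\sigma^2$ is asymptotically attained. For measures this follows from duality.

**Proposition 2.4.** $\displaystyle\limsup_{\alpha\to0,\ A\to\infty}\alpha^{-1}\min_\nu G(\nu)\le\sigma^2.$

*Proof.* A continuous zero-sum game on compact sets has optimal mixed strategies [13]. So there is $\mu\in\mathcal P(\mathbf W_0)$ with $\min_\nu G(\nu)=\min_vK(v,\mu)$. Taking $v=b(\mu)$ and applying Jensen's inequality to $f$ and $P$, we get

$$\min_\nu G(\nu)\le\alpha\operatorname{Var}\mu.$$

By (2.3), $K(u,\mu)\ge-\theta(A)$ for all $u$. Therefore

$$f(u,\mu)+AP(\mu)\le\alpha D^2+\theta(A)\quad\forall u\in\mathbf W.$$

Every cluster point $\bar\mu$ of these measures as $\alpha\to0$, $A\to\infty$ thus satisfies $P(\bar\mu)=0$ and $f(u,\bar\mu)\le0$ on $\mathbf W$. Hence $\bar\mu\in\mathcal M$, and $\limsup\operatorname{Var}\mu\le\sigma^2$. ∎

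For points this argument is not available, because $K$ need not be convex in $v$, even for a monotone variational inequality.

**Definition 2.5.** The problem satisfies **condition (S)** if

$$f(v,w)=f_0(v,w)+\langle F(v),w-v\rangle,\qquad v,w\in\mathbf W_0,$$

where $f_0$ is concave in $v$, and $F$ is continuous and monotone.

With $F=0$, this covers convex programs and convex-concave saddle problems. With $f_0=J(w)-J(v)$, it covers $\Phi=\langle F(v),w\rangle+J(w)$ for any continuous monotone $F$ and continuous convex $J$. In general, $f_0$ is automatically continuous, convex in $w$ and zero on the diagonal.

**Proposition 2.6.** *Under condition (S),* $\displaystyle\limsup_{\alpha\to0,\ A\to\infty}\alpha^{-1}\min_{v\in\mathbf W_0}G(v)\le\sigma^2.$

*Proof.* We make a proximal step from the mean of each measure and then apply a fixed point theorem. Put

$$m(t)=\max\{\|F(x)-F(y)\|:x,y\in\mathbf W_0,\ \|x-y\|\le t\},\qquad \omega(t)=t^2+\int_0^{2t}m(s)\,ds.$$

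The function $m$ is nondecreasing and $m(0+)=0$. Hence $\omega(\|\cdot\|)$ is strictly convex, $\omega(t)\ge t^2+tm(t)$, and $\omega(t)=o(t)$ as $t\to0$.

For $\mu\in\mathcal P(\mathbf W_0)$ with mean $b$, define

$$\ell_\mu(u)=f_0(u,\mu)+\langle F(b),b-u\rangle.$$

This function is concave, and $\ell_\mu(b)\ge0$ by Jensen's inequality. Since $f(u,\mu)=f_0(u,\mu)+\langle F(u),b-u\rangle$ and $F$ is monotone,

$$\ell_\mu(u)-\|u-b\|\,m(\|u-b\|)\le f(u,\mu)\le\ell_\mu(u).\tag{2.4}$$

Let

$$e(\mu)=\max_{u\in\mathbf W_0}\big[\ell_\mu(u)+AP(\mu)-AP(u)-\omega(\|u-b\|)\big].\tag{2.5}$$

The choice $u=b$ shows that $e(\mu)\ge0$. The bracket is strictly concave in $u$ and jointly continuous in $(u,\mu)$. So its maximizer $u(\mu)$ is unique and depends continuously on $\mu$.

The correspondence

$$\mu\mapsto\{\mu'\in\mathcal P(\mathbf W_0):K(u(\mu),\mu')=G(u(\mu))\}$$

has a closed graph and nonempty convex values. It acts on a compact convex subset of a locally convex space, so it has a fixed point $\mu$ by the Kakutani–Fan–Glicksberg theorem [13]. Put $v=u(\mu)$ and $t=\|v-b(\mu)\|$. For $\alpha\le1$, relations (2.2), (2.4) and (2.5) give

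$$\begin{aligned}
G(v)&=\alpha\operatorname{Var}\mu+\alpha t^2-f(v,\mu)+AP(v)-AP(\mu)\\
&\le\alpha\operatorname{Var}\mu+\alpha t^2+tm(t)-\omega(t)-e(\mu)\\
&\le\alpha\operatorname{Var}\mu-e(\mu).
\end{aligned}\tag{2.6}$$

In particular $G(v)\le\alpha\operatorname{Var}\mu$. It remains to show that every cluster point $\bar\mu$ of these fixed points, as $\alpha\to0$ and $A\to\infty$, lies in $\mathcal M$.

Since $G(v)\ge K(v,v)=0$, (2.6) yields $e(\mu)\le\alpha D^2$. Thus

$$\ell_\mu(u)+AP(\mu)-\omega(\|u-b(\mu)\|)\le\alpha D^2\quad\forall u\in\mathbf W.$$

It follows that $AP(\mu)$ is bounded. So $\bar\mu\in\mathcal P(\mathbf W)$, and its mean $\bar b$ lies in $\mathbf W$. Dropping the term $AP(\mu)$ and passing to the limit, we obtain $\ell_{\bar\mu}(u)\le\omega(\|u-\bar b\|)$ on $\mathbf W$. For $u\in\mathbf W$ and $0<s\le1$, concavity and $\ell_{\bar\mu}(\bar b)\ge0$ now give

$$s\,\ell_{\bar\mu}(u)\le\ell_{\bar\mu}(\bar b+s(u-\bar b))\le\omega(sD)=o(s).$$

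Hence $\ell_{\bar\mu}(u)\le0$, and $f(u,\bar\mu)\le0$ by (2.4). ∎

### 2.2. Description of the stabilization method and its convergence

Suppose that we know functions $\Phi_\delta,P_\delta$ with

$$|\Phi_\delta(v,w)-\Phi(v,w)|\le\delta,\qquad|P_\delta(w)-P(w)|\le\delta,\qquad v,w\in\mathbf W_0.\tag{2.7}$$

They need not be continuous, convex or skew-symmetric. On a bounded set this is the error model of [1], up to a constant factor. As in [1], put $t_\delta(v,w)=\Phi_\delta(v,w)+AP_\delta(w)-\alpha\|v-w\|^2$ and look for $v_\delta\in\mathbf W_0$ with

$$t_\delta(v_\delta,v_\delta)\le t_\delta(v_\delta,w)+\varepsilon\quad\forall w\in\mathbf W_0.\tag{2.8}$$

Only our choice of $\varepsilon$ is different. Define the **least tolerance**

$$\varepsilon_*(\delta)=\inf_{v\in\mathbf W_0}\ \sup_{w\in\mathbf W_0}\,[t_\delta(v,v)-t_\delta(v,w)].$$

It depends only on the available data and on $\alpha,A$. Condition (2.8) has solutions for $\varepsilon>\varepsilon_*$ and has none for $\varepsilon<\varepsilon_*$.

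**Theorem 2.7.** *Assume that*

*1) the standing assumptions and condition (S) hold;*

*2) the data satisfy (2.7);*

*3) the parameters $\alpha(\delta),A(\delta)>0$ satisfy, as $\delta\to0$,*

$$\alpha\to0,\qquad A\to\infty,\qquad\frac{\delta(1+A)+\theta(A)}{\alpha}\to0.$$

*Then*

$$\lim_{\delta\to0}\frac{\varepsilon_*(\delta)}{\alpha(\delta)}=\sigma^2,\tag{2.9}$$

*and every solution of (2.8) satisfies*

$$\|v_\delta-v_c\|^2\le\frac\varepsilon\alpha-\sigma^2+\frac{2\delta(1+A)+\theta(A)}\alpha.\tag{2.10}$$

*In particular, if $\varepsilon\le\varepsilon_*+\tau(\delta)$ with $\tau/\alpha\to0$, then $v_\delta\to v_c$, uniformly in the choice of the data and of $v_\delta$.*

*Proof.* By (2.7), $t_\delta(v,v)-t_\delta(v,w)$ differs from $K(v,w)$ by at most $2\delta(1+A)$. Therefore

$$|\varepsilon_*-\min_vG(v)|\le2\delta(1+A),\qquad G(v_\delta)\le\varepsilon+2\delta(1+A).$$

The first inequality and Propositions 2.3 and 2.6 give (2.9), uniformly in the data. The second and (2.3) give (2.10). The last assertion follows by combining them. ∎

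*Remark 2.8.* If $\mathbf W=\mathbf W_0$, we omit the penalty, and condition 3) becomes $\alpha\to0$, $\delta/\alpha\to0$. In general, suppose that $f$ is $L$-Lipschitz in $v$ and $\rho(v,\mathbf W)\le\kappa P(v)^{1/p}$ with $p>1$. Then

$$\theta(A)\le\max_{s\ge0}(L\kappa s-As^p)=O(A^{-1/(p-1)}).$$

For $p=2$ one may take $A=\delta^{-1/2}$, $\alpha=\delta^{1/4}$ and $\tau=\delta$.

Condition (S) becomes unnecessary if we replace $v_\delta$ by a finitely supported measure $\nu_\delta\in\mathcal P(\mathbf W_0)$ and require

$$\int[t_\delta(v,v)-t_\delta(v,w)]\,d\nu_\delta(v)\le\varepsilon\quad\forall w\in\mathbf W_0.\tag{2.11}$$

**Theorem 2.9.** *Assume the hypotheses of Theorem 2.7 except (S). Let $\varepsilon_*$ now be the infimum of the $\varepsilon$ for which (2.11) is solvable. Then (2.9) holds, and (2.10) holds with $\int\|v-v_c\|^2d\nu_\delta$ on the left. In particular, if $\varepsilon\le\varepsilon_*+o(\alpha)$, then $\nu_\delta$ converges to the point mass at $v_c$.*

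*Proof.* Since $K$ is uniformly continuous, the infimum of $G(\nu)$ over finitely supported measures equals its minimum over $\mathcal P(\mathbf W_0)$. The preceding proof now applies, with Proposition 2.4 in place of Proposition 2.6. ∎

For the method (2.8), however, smoothness cannot replace (S).

**Theorem 2.10.** *There is a $C^\infty$ function $\Phi$ satisfying the standing assumptions on a triangle $\mathbf W=\mathbf W_0$ such that, as $\alpha\to0$, neither $\alpha^{-1}\min_vG(v)$ nor any choice of minimizers $v_\alpha$ of $G$ has a limit.*

*Proof.* Let $\mathbf W$ have vertices $(\pm1,0)$ and $(0,1)$. Write $v=(x,y)$ and $w=(x',y')$. Take a smooth $4$-periodic function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,3]$. Put

$$\psi(x)=e^{-1/x^2},\qquad a(x)=\tfrac14\psi(x)\chi(\ln|x|),\qquad\psi(0)=a(0)=0,$$

$$\Phi(v,w)=f(v,w)=x\psi(x)(x'-x)+a(x)(x'-x)^2.$$

This function is $C^\infty$ and convex in $w$. To check (1.2), we may assume by symmetry that $|x'|\le x$. Considering $x'\ge0$ and $x'<0$ separately gives

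$$x\psi(x)-x'\psi(x')\ge\tfrac12\psi(x)(x-x').$$

Also $a(x)+a(x')\le\frac12\psi(x)$. Hence $f(v,w)+f(w,v)\le0$. Next,

$$-f(v,(0,y'))=x^2(\psi(x)-a(x))\ge\tfrac34x^2\psi(x),\tag{2.12}$$

so $\mathbf W_*=\{0\}\times[0,1]$.

*First sequence.* Let $x_j=e^{-4j}$ and $\alpha=x_j\psi(x_j)$, $j\ge1$. Then $a(x_j)=\psi(x_j)/4>\alpha$. Maximizing a concave quadratic in $x'-x_j$ gives

$$G\big((x_j,\tfrac12)\big)\le\frac\alpha4+\frac{x_j^2\psi(x_j)^2}{4(a(x_j)-\alpha)}=\alpha\Big(\frac14+\frac{x_j}{1-4x_j}\Big).$$

Averaging $K(v,\cdot)$ over $(0,0)$ and $(0,1)$ and using (2.12), we get

$$G(v)\ge\alpha\big(\tfrac14+\|v-(0,\tfrac12)\|^2\big).$$

Along this sequence, therefore, $\alpha^{-1}\min G\to\frac14$ and $v_\alpha\to(0,\frac12)$.

*Second sequence.* Let $s_j=e^{3-4j}$ and $\alpha=\frac34s_j^2\psi(s_j)$. Write $v_\alpha=(x,y)$. Since $G(v_\alpha)\le G((0,0))=\alpha$, inequality (2.12) gives $|x|\le s_j$. The function $a$ vanishes for $e^{-2}s_j\le|x|\le s_j$. Hence $a(x)\le\psi(e^{-2}s_j)=o(\alpha)$. Averaging $K(v_\alpha,\cdot)$ over $(\pm1,0)$ gives

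$$\alpha\ge G(v_\alpha)\ge\alpha(1+\|v_\alpha\|^2)-2a(x).$$

Along this sequence $\alpha^{-1}\min G\to1$ and $v_\alpha\to(0,0)$. ∎

### 2.3. Description of the selected solution

The Chebyshev center and radius of a compact set are those of the smallest ball containing it.

**Theorem 2.11.** *Under the standing assumptions, the center has the following form.*

*1) If $\Phi(v,w)=J(w)$, then $v_c$ and $\sigma$ are the Chebyshev center and radius of $\mathbf W_*$.*

*2) Let $\mathbf W=X\times Y$ and $\Phi(v,w)=L(w_1,v_2)-L(v_1,w_2)$, with $L$ convex-concave. Then each component of $v_c$ is the mean of an optimal mixed strategy of greatest variance for the corresponding player in the zero-sum game $L$.*

*3) If $\Phi(v,w)=\langle F(v),w\rangle$, then $v_c$ is the unique maximizer on $\mathbf W_*$ of*

$$V(x)=\max\{\operatorname{Var}\mu:\mu\in\mathcal P(\mathbf W),\ b(\mu)=x\}.$$

*Proof.* 1) Here $\mathcal M=\mathcal P(\mathbf W_*)$. By [10, Theorem 1.1(b)], the greatest variance of a measure on a compact set is its squared Chebyshev radius, and the maximizers have their mean at the Chebyshev center.

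2) A measure with marginals $\mu_1,\mu_2$ lies in $\mathcal M$ exactly when $\max_yL(\mu_1,y)\le\min_xL(x,\mu_2)$, that is, when both marginals are optimal. Its variance is $\operatorname{Var}\mu_1+\operatorname{Var}\mu_2$.

3) Here $f(u,\mu)=f(u,b(\mu))$. By (2.1), $\mathcal M=\{\mu\in\mathcal P(\mathbf W):b(\mu)\in\mathbf W_*\}$. ∎

The center does not depend on the choice of origin, but it does depend on how the problem is written. Let $\mathbf W=[0,6]$ and $J=\rho(\cdot,[1,4])^2$, so that the normal solution is $1$. For $\Phi=J(w)$ the center is $5/2$. For $\Phi=J'(v)w$ it is $3$, since $V(x)=x(6-x)$. The next theorem says when the two stabilizers agree on variational inequalities.

**Theorem 2.12.** *Let $\mathbf W$ be convex and compact. The center equals the normal solution for every variational inequality on $\mathbf W$ with a continuous monotone operator if and only if all extreme points of $\mathbf W$ have the same norm.*

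*Proof.* Put

$$H(x)=V(x)+\|x\|^2=\max\Big\{\int\|w\|^2d\mu:\mu\in\mathcal P(\mathbf W),\ b(\mu)=x\Big\}.$$

This function is concave and upper semicontinuous. It satisfies $H(x)\ge\|x\|^2$, with equality exactly at the extreme points.

Suppose that all extreme points have norm $R$. Every point of $\mathbf W$ is a convex combination of them, so $H\equiv R^2$. By Theorem 2.11, $v_c$ minimizes the norm on $\mathbf W_*$.

Conversely, suppose that the two solutions always agree, and that $\mathbf W$ is not a single point. Moving the origin to its projection onto the affine hull of $\mathbf W$ changes $\|\cdot\|^2$ on $\mathbf W$ by a constant. So we may assume that $\mathbf W$ has interior points. Each segment $S\subset\mathbf W$ is the solution set for the monotone operator $F(v)=v-\Pr_Sv$. Therefore:

$(*)$ On every segment in $\mathbf W$, the function $V$ attains its maximum at the point of least norm.

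Let $H$ be differentiable at an interior point $x$. Applying $(*)$ to short segments with midpoint $x$ and direction orthogonal to $x$, we find

$$\nabla H(x)\in\mathbb Rx.\tag{2.13}$$

We claim that $p=\nabla H(x)$ is zero. Let $l\ge H$ be the tangent affine function at $x$. Let $\mu$ attain $H(x)$, and let $C$ be the convex hull of its support. Since $\|w\|^2\le l(w)$ on $\mathbf W$ and the two sides have equal integrals, they agree on the support of $\mu$. Hence $H=l$ on $C$. Also $C\ne\{x\}$, and the mean $x$ lies in the relative interior $\operatorname{ri}C$.

Every $y\in\operatorname{ri}C$ is an interior point of $\mathbf W$. An affine function supporting $H$ at $y$ majorizes $l$ on $C$ and equals it at $y$, so it equals $l$ on all of $C$. It therefore supports $H$ at $x$, and must be $l$. Thus $H$ is differentiable at $y$ with gradient $p$.

If $p\ne0$, then (2.13) at these points shows that $C$ is a segment $[z,z']$ on the line $\mathbb Rp$. On this segment $V=l-\|\cdot\|^2$ vanishes at both ends, so it is greatest at the midpoint. By $(*)$ the midpoint is $0$. Then $l(z)=\|z\|^2=l(-z)$, so $\langle p,z\rangle=0$. This contradicts $0\ne z\in\mathbb Rp$ and proves the claim.

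The function $H$ is locally Lipschitz in the interior of $\mathbf W$ and has zero gradient almost everywhere there. So it is constant in the interior. Concavity and upper semicontinuity give the same value on the boundary, and at an extreme point this value is the squared norm. ∎

For convex programs with power growth, the method also has the best possible order of accuracy.

**Theorem 2.13.** *Let $\mathbf W=\mathbf W_0$ and $\Phi(v,w)=J(w)$, where $J$ is continuous and convex and*

$$J(w)-\min J\ge\gamma\,\rho(w,\mathbf W_*)^q,\qquad\gamma>0,\ q>1.$$

*Use (2.8) without a penalty, with $\alpha=\delta^{1-1/q}$ and $\varepsilon\le\varepsilon_*+\delta$. Then*

$$\|v_\delta-v_c\|\le C(\gamma,q,D)\,\delta^{1/(2q)}.$$

*For $\mathbf W=[-2,2]^2$, $\gamma=2^{-q}$ and $\delta\le1$, every method that estimates $v_c$ from such data has worst-case error at least $\frac12\delta^{1/(2q)}$.*

*Proof.* By Theorem 2.11, $\|v_c-w\|^2\le\sigma^2+2D\rho(w,\mathbf W_*)$. Hence

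$$G(v_c)\le\alpha\sigma^2+\max_{d\ge0}(2\alpha Dd-\gamma d^q)=\alpha\sigma^2+C_1\delta,$$

where $C_1$ depends only on $\gamma,q,D$. Since $G(v_\delta)\le G(v_c)+5\delta$, inequality (2.3) gives $\|v_\delta-v_c\|^2\le(C_1+5)\delta^{1/q}$.

For the lower bound put $t=\delta^{1/(2q)}$, $h=t^2$ and $S=[-1-h,1+h]\times[0,t]$. Consider the trapezoids

$$S_0=\operatorname{conv}\{(\pm(1+h),0),(\pm1,t)\},\qquad S_1=\operatorname{conv}\{(\pm(1+h),t),(\pm1,0)\}.$$

Since $(1+h)^2\ge1+t^2$, their Chebyshev centers are $(0,0)$ and $(0,t)$. The convex function

$$J_i=\max\{\rho(\cdot,S),\tfrac12\rho(\cdot,S_i)\}^q$$

has solution set $S_i$ and the required growth. We have $\rho(\cdot,S_i)\le\rho(\cdot,S)+h$. So $J_i=\rho(\cdot,S)^q$ wherever $\rho(\cdot,S)\ge h$, and elsewhere both functions lie between $0$ and $h^q=\delta$. The same data $\rho(\cdot,S)^q$ are thus admissible for two problems whose centers are $t$ apart. ∎

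## 3. Regularized prediction method

We now give an iterative method for finding $v_c$. In this section $\mathbf W=\mathbf W_0$, the function $f$ is concave in $v$, and $-f(\cdot,w)$ has a subgradient $h(v,w)$ at each $v$, bounded on $\mathbf W\times\mathbf W$. This covers Lipschitz convex programs, Lipschitz convex-concave saddle problems and affine monotone variational inequalities. We write $K_\alpha,G_\alpha$ to show the dependence on $\alpha$.

Let $|\Phi_k-\Phi|\le\delta_k$ and $t_k(v,w)=\Phi_k(v,w)-\alpha_k\|v-w\|^2$. Consider the process

$$\begin{gathered}
u_k\in\mathbf W,\qquad t_k(v_k,u_k)\le\inf_{w\in\mathbf W}t_k(v_k,w)+\delta_k,\\
v_{k+1}=\Pr\nolimits_{\mathbf W}\big(v_k-\beta_k[h_k-2\alpha_k(u_k-v_k)]\big),
\end{gathered}\tag{3.1}$$

where $\|h_k-h(v_k,u_k)\|\le\delta_k$.

The stabilizer enters the second step as in the extragradient method of [1]. There the prediction $u_k$ is a gradient step, so with exact data and no penalty every solution is a fixed point. Here the prediction is global. For $\Phi\equiv0$ with exact data, (3.1) is a farthest-point iteration of the type introduced by Bădoiu and Clarkson [14]. Decreasing $\alpha_k$ during the process is the iterative regularization of Bakushinskii and Polyak [15].

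### 3.1. Auxiliary propositions

We compare the iterates with almost optimal points lying on a segment. This avoids estimating how fast the minimizer of $G_\alpha$ moves.

**Proposition 3.1.** *For every $\eta>0$ there are $\bar\alpha>0$ and $\bar z\in\mathbf W$ such that $z(\alpha)=v_c+(\alpha/\bar\alpha)(\bar z-v_c)$ satisfies*

$$G_\alpha(z(\alpha))\le\alpha(\sigma^2+\eta),\qquad0<\alpha\le\bar\alpha.$$

*Proof.* By Propositions 2.3 and 2.6, for small $\bar\alpha$ a minimizer $\bar z$ of $G_{\bar\alpha}$ satisfies

$$G_{\bar\alpha}(\bar z)/\bar\alpha+2D\|\bar z-v_c\|\le\sigma^2+\eta.$$

Put $s=\alpha/\bar\alpha$ and $z=z(\alpha)$. Concavity and $f(v_c,w)\ge0$ give $f(z,w)\ge sf(\bar z,w)$. Also $\|z-w\|^2\le\|\bar z-w\|^2+2D\|\bar z-v_c\|$. Therefore

$$K_\alpha(z,w)\le sK_{\bar\alpha}(\bar z,w)+2\alpha D\|\bar z-v_c\|\le\alpha(\sigma^2+\eta).\qquad∎$$

The next fact about sequences is standard.

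**Proposition 3.2.** *Suppose that $a_{k+1}\le(1-s_k)a_k+s_kr+c_k$ for all large $k$, where $0\le s_k\le1$, $\sum s_k=\infty$, $c_k\ge0$ and $\sum c_k<\infty$. Then $\limsup a_k\le r$.*

*Proof.* For large $N$ and $k>N$, induction gives

$$a_k-r\le|a_N-r|\prod_{j=N}^{k-1}(1-s_j)+\sum_{j\ge N}c_j.$$

Let $k\to\infty$ and then $N\to\infty$. ∎

### 3.2. Convergence of the regularized prediction method

**Theorem 3.3.** *Assume that*

*1) the standing assumptions and the assumptions at the start of this section hold;*

*2) the parameters $\alpha_k,\beta_k,\delta_k>0$ satisfy*

$$\alpha_{k+1}\le\alpha_k,\qquad\alpha_k\to0,\qquad\frac{\beta_k+\delta_k}{\alpha_k}\to0,\qquad\sum_k\alpha_k\beta_k=\infty.\tag{3.2}$$

*Then for every $v_0\in\mathbf W$ the sequence (3.1) converges to $v_c$.*

*Proof.* Fix $\eta>0$. For large $k$ take $z_k=z(\alpha_k)$ from Proposition 3.1. Then $z_k\to v_c$, and $\sum\|z_{k+1}-z_k\|<\infty$ because $\alpha_k$ is monotone. Put

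$$a_k=\|v_k-z_k\|^2,\qquad d_k=h_k-2\alpha_k(u_k-v_k),\qquad M=\sup_k\|d_k\|<\infty.$$

The choice of $u_k$ and (2.3) give

$$K_{\alpha_k}(v_k,u_k)\ge G_{\alpha_k}(v_k)-3\delta_k\ge\alpha_k\sigma^2-3\delta_k.$$

The function $K_{\alpha_k}(\cdot,u_k)$ is strongly convex, and $d_k$ lies within $\delta_k$ of one of its subgradients at $v_k$. Hence

$$\begin{aligned}
\langle d_k,v_k-z_k\rangle&\ge K_{\alpha_k}(v_k,u_k)-K_{\alpha_k}(z_k,u_k)+\alpha_ka_k-D\delta_k\\
&\ge\alpha_k(a_k-\eta)-(3+D)\delta_k.
\end{aligned}$$

Since the projection is nonexpansive,

$$a_{k+1}\le(1-2\alpha_k\beta_k)a_k+2\alpha_k\beta_k\Big(\eta+\frac{2(3+D)\delta_k+M^2\beta_k}{2\alpha_k}\Big)+2D\|z_{k+1}-z_k\|.$$

By (3.2), the expression in the large parentheses is eventually at most $2\eta$. Proposition 3.2 and $z_k\to v_c$ give $\limsup\|v_k-v_c\|^2\le2\eta$. Since $\eta$ was arbitrary, $v_k\to v_c$. ∎

*Remark 3.4.* Conditions (3.2) hold for

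$$\alpha_k=(k+1)^{-1/3},\qquad\beta_k=(k+1)^{-2/3},\qquad\delta_k=(k+1)^{-1/2}.$$

## References

[1] M. Xu, *A class of regularized algorithms with new stabilizer for unstable equilibrium problems*, preprint.

[2] A. S. Antipin and F. P. Vasil'ev, *A stabilization method for equilibrium programming problems with an approximately given set*, Zh. Vychisl. Mat. Mat. Fiz., 39 (1999), 1779–1786.

[3] A. S. Antipin, F. P. Vasil'ev and S. V. Shpirko, *A regularized extragradient method for solving equilibrium programming problems with an inexactly specified set*, Zh. Vychisl. Mat. Mat. Fiz., 45 (2005), 650–660.

[4] H. Attouch, *Viscosity solutions of minimization problems*, SIAM J. Optim., 6 (1996), 769–806.

[5] O. Chadli, Z. Chbani and H. Riahi, *Equilibrium problems with generalized monotone bifunctions and applications to variational inequalities*, J. Optim. Theory Appl., 105 (2000), 299–323.

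[6] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Math. Program., 53 (1992), 99–110.

[7] G. Bigi and M. Passacantando, *Auxiliary problem principles for equilibria*, Optimization, 66 (2017).

[8] A. Beck and Y. C. Eldar, *Regularization in regression with bounded noise: a Chebyshev center approach*, SIAM J. Matrix Anal. Appl., 29 (2007), 606–625.

[9] S. Foucart and C. Liao, *Optimal recovery from inaccurate data in Hilbert spaces: regularize, but what of the parameter?*, arXiv:2111.02601.

[10] T. Lim and R. J. McCann, *Geometrical bounds for the variance and recentered moments*, arXiv:2001.11851.

[11] K. Fan, *A minimax inequality and applications*, in Inequalities III, Academic Press, 1972, 103–113.

[12] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, 63 (1994), 123–145.

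[13] I. L. Glicksberg, *A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points*, Proc. Amer. Math. Soc., 3 (1952), 170–174.

[14] M. Bădoiu and K. L. Clarkson, *Smaller core-sets for balls*, Proc. 14th ACM-SIAM Symposium on Discrete Algorithms, 2003, 801–802.

[15] A. B. Bakushinskii and B. T. Polyak, *On the solution of variational inequalities*, Soviet Math. Dokl., 15 (1974), 1705–1710.
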